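# Gradient Descent with Self-Generated Side Information Tracks Unknown Dynamics up to Channel Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The context-tree algorithms of Ryu, Bhatt, and Kim (2022) use the signs of past gradients as side information. In regression these signs come from the learner's own errors, so a regret bound does not reveal which signals are learned. This question is studied for a learner that observes only the signs, each wrong with probability at most $p$. Per-state gradient descent on a suffix tree is shown to predict, with vanishing average error, every orbit of every continuous map whose topological entropy is below the capacity $1-h_2(p)$ of the binary symmetric channel. The algorithm is given neither the map nor $p$, and the threshold cannot be raised even for learners that are given both. The proof shows that depth-dependent learning rates make gradient descent calibrated given its own recent actions, and then applies a coin betting argument.

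## 1 INTRODUCTION

We study online prediction of a signal $y_1,y_2,\ldots\in[-1,1]^d$ under the absolute loss. At time $t$ the learner plays $w_t\in\mathbb R^d$ and receives a possibly corrupted negative subgradient $g_t=\operatorname{sgn}(y_t-w_t)$. It never sees $y_t$. We say that it *tracks* the signal if, almost surely,
$$\mathsf{Loss}_T:=\sum_{t=1}^T\|y_t-w_t\|_1=o(T).$$

Ryu et al. (2022) proposed to give an online linear optimization (OLO) algorithm a *context* $s_t$, namely a suffix of the quantized past gradients. Their per-state algorithms, and their context tree weighting algorithm CTW OLO, compete with all rules of the form $w_t=u_{s_t}$. Their experiments use the absolute loss, for which the quantized gradients encode the signs of the learner's residuals.

The benchmark is then made by the learner itself. A competitor that reads the learner's error signs is useful only if the learner has made those signs informative, and the regret bound says nothing about this. For example, let $y_{t+1}=3.9\,y_t(1-y_t)$. The learner does not know this rule, observes no value of the signal, and stores one number per context. Can it predict the signal anyway? More generally, *which signals can be learned from self-generated side information?*

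We find a sharp threshold. Suppose that each sign is wrong with probability at most $p<1/2$, and let
$$C:=1-h_2(p).$$
Our main result is that a single per-state online gradient descent (OGD) algorithm tracks every orbit of every continuous map $F$ with topological entropy $h_{\rm top}(F)<C$, in any dimension. Conversely, if $d=1$ and $h_{\rm top}(F)>C$, then no learner tracks all orbits of $F$, even if it knows $F$ and $p$.

Thresholds of this form are familiar from data-rate theorems (Savkin, 2006; Kawan and Yüksel, 2018). There the map is known, and a purpose-built encoder sees the state and describes its future. Here the map is unknown and the only sensor is a comparator. In online learning, dynamic regret bounds that exploit dynamics assume a nonexpansive model that is supplied to the learner, possibly among a family of candidates (Hall and Willett, 2013; Zhang et al., 2018). Our result covers expanding and chaotic maps without any model.

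We first show that CTW OLO, as its depth grows, learns all signals of zero entropy (Section 3.1). To reach positive entropy, we let deeper contexts learn faster (Section 3.2) and analyze the resulting algorithm by betting against it (Section 3.3). Section 3.4 gives the converse. Related work and all proofs are in the Appendix.

**Notation.** Logarithms are to base 2, $h_2$ is the binary entropy function, and $x_a^b=(x_a,\ldots,x_b)$. The norm $\|\cdot\|$ of a vector or tuple of vectors is its largest absolute entry, and Lipschitz constants refer to this norm. The upper density of $S\subset\mathbb N$ is $\limsup_T|S\cap[1,T]|/T$.

## 2 PRELIMINARIES

### 2.1 Sign Feedback

The signal is an arbitrary fixed sequence. The feedback $g_t\in\{\pm1\}^d$ satisfies
$$\mathbb P\big(g_{t,i}=\operatorname{sgn}(y_{t,i}-w_{t,i})\mid g_1^{t-1}\big)\ge1-p\qquad\text{whenever }w_{t,i}\ne y_{t,i}.\tag{2.1}$$
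Ties may be resolved arbitrarily, and errors in different coordinates may be dependent. For $t\le0$ we set $g_t=(1,\ldots,1)$.

### 2.2 Entropy of a Signal

A *codebook* is a finite nonempty set $\mathcal Z\subset(\mathbb R^d)^n$. It *$r$-covers* round $t$ if $\|z-y_{t+1}^{t+n}\|\le r$ for some $z\in\mathcal Z$. Let $\mathcal N(n,r)$ be the least size of a codebook whose uncovered rounds have upper density at most $r$. In the manner of Katok (1980), define
$$h(y):=\lim_{r\downarrow0}\limsup_{n\to\infty}\frac1n\log\mathcal N(n,r).$$
The inner quantity is nondecreasing as $r\downarrow0$.

Let $K\subset[-1,1]^d$ be compact and $F:K\to K$ continuous. A set $S\subset K$ is *$(n,r)$-spanning* if for every $x\in K$ some $x'\in S$ has $\|F^j(x)-F^j(x')\|\le r$ for $0\le j<n$. The topological entropy $h_{\rm top}(F)$ is given by the same double limit, with the least size of such a set in place of $\mathcal N(n,r)$. By the variational principle, it is the supremum of the Kolmogorov–Sinai entropies $h_\mu(F)$ over invariant probability measures $\mu$ (Walters, 1982).

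For a signal in $K$, let
$$\operatorname{dev}_F(y):=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\|y_{t+1}-F(y_t)\|.$$
We say that $y$ *follows* $F$ if $\operatorname{dev}_F(y)=0$. This includes orbits with $o(T)$ arbitrary restarts. When $F$ is the identity, it is the usual condition of sublinear path length.

**Lemma 2.1.** *If $y$ follows $F$, then $h(y)\le h_{\rm top}(F)$. If, in addition, the empirical distribution of $y_1^T$ converges weakly to an ergodic invariant measure $\mu$, then $h(y)\le h_\mu(F)$.*

## 3 MAIN RESULTS

### 3.1 Zero-Entropy Signals via the CTW Potential

We begin with what the known wealth guarantee implies. Under the absolute loss, the wealth of CTW OLO grows at most linearly. Its error signs must therefore look like fair coins, and fair coins have little correlation with a signal of small entropy.

**Proposition 3.1.** *Let $d=1$ and $p=0$. For every signal, CTW OLO with depth $D$ and auxiliary sequence $(g_t)$ satisfies*
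$$\limsup_{D\to\infty}\limsup_{T\to\infty}\frac{\mathsf{Loss}_T}{T}\le\sqrt{2h(y)\ln2}.$$

In particular, periodic and quasiperiodic signals are learned without time stamps. The bound is positive for every signal of positive entropy. To do better, we need signs that are fair given the learner's recent *actions* as well as its recent signs.

### 3.2 Calibration via Staggered Learning Rates

The algorithm runs in epochs. Epoch $k\ge0$ consists of the rounds $2^k\le t<2^{k+1}$ and uses
$$N=2^k,\qquad m=\lceil\tfrac18\log(k+2)\rceil,\qquad D=4^m,\qquad\lambda=2^{\sqrt k}.$$
Thus $2^m=\Theta(k^{1/8})$ and $D=\Theta(k^{1/4})$.

A *marker* is a string of $m$ consecutive feedback vectors whose first coordinates are all $+1$. The context $s_t$ is the shortest suffix of $g_{t-D}^{t-1}$ that begins with a marker, or all of $g_{t-D}^{t-1}$ if there is none. The contexts are the leaves of a suffix tree, and there are at most $2^{dD}$ of them. For $d=1$, this is tree side information in the sense of Ryu et al. (2022), generated by the sign quantizer.

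*Staggered OGD* keeps a vector $\theta(s)\in\mathbb R^d$ for each context, reset to zero at the start of each epoch. It plays $w_t=\theta(s_t)$ and updates
$$\theta_i(s_t)\leftarrow\theta_i(s_t)+\eta(s_t,i)\,g_{t,i},\qquad\eta(s,i):=N^{-1/2}\lambda^{-d(D-|s|)-(d-i)}.\tag{3.1}$$
Every entry of a context shorter than $s$, and every entry $\theta_{i'}(s)$ with $i'<i$, has a rate of at most $\eta(s,i)/\lambda$. A round takes $O(dD)$ operations.

*Remark 3.1 (Cost of staggering).* All rates lie between $N^{-1/2-o(1)}$ and $N^{-1/2}$, and there are $N^{o(1)}$ contexts. The standard OGD analysis therefore still bounds the linear regret in an epoch against a tree competitor $(u_s)$ by $(1+\max_s\|u_s\|^2)N^{1/2+o(1)}$.

Call a round $t$ *$j$-nested* if $t-j$ lies in the same epoch and $m+j\le|s_t|<D$. In that case $s_t$ begins with its only marker. Hence, for $1\le\ell\le j$, the context $s_{t-\ell}$ is $s_t$ with its last $\ell$ symbols deleted. The last $j$ actions were thus read from entries that are determined by $s_t$ and that move much more slowly than $\theta(s_t)$.

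Let $\mathcal E_k$ be the event that all entries stay in $[-2,2]$ throughout epoch $k$.

**Proposition 3.2.** *For $k\ge k_0(d,p)$ we have $\mathbb P(\mathcal E_k)\ge1-1/(2N)$. On $\mathcal E_k$, the following hold for all $1\le j\le2^m$.*

*(a) All but a fraction $(j+1)2^{-m}$ of the rounds of the epoch are $j$-nested.*

*(b) For each coordinate $i$ and each function $\varphi$ that is bounded by $\Lambda$ and $\Lambda$-Lipschitz in its real arguments,*
$$\bigg|\frac1N\sum_{t\ j\text{-nested}}g_{t,i}\,\varphi\big(g_{t-j}^{t-1},w_{t-j}^{t-1},w_{t,1},\ldots,w_{t,i}\big)\bigg|\le\Lambda\,2^{-\sqrt k/2}.$$

### 3.3 Tracking below Capacity via Coin Betting

Let $A_k(r)$ be the fraction of rounds of epoch $k$ with $\|y_t-w_t\|>r$.

A gambler who knew the next $n$ values of the signal could bet on the feedback and gain $C$ bits whenever the learner is far off. By Proposition 3.2, no fixed smooth betting rule gains appreciably on average. The gain is therefore limited by the number of bits needed to describe those $n$ values. Almost no bits are needed when the values can be computed from the learner's current action.

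**Proposition 3.3.** *Let $k\ge k_1(d,p)$, $1\le n\le2^m$, and $2^{-k^{1/3}}\le r\le1$. Fix a codebook $\mathcal Z\subset(\mathbb R^d)^n$ and a $\Lambda$-Lipschitz map $f:\mathbb R^d\to(\mathbb R^d)^n$ with $\Lambda\le2^{k^{1/3}}$. Among the rounds of epoch $k$, let $U$ be the fraction not $r$-covered by $\mathcal Z$, and let $V$ be the fraction with $\|f(w_t)-y_{t+1}^{t+n}\|>r$. With probability at least $1-1/N$,*
$$C\,A_k(3r)\le\frac{V\log|\mathcal Z|+3}{n}+U+(n+2)2^{-m}.\tag{3.2}$$

Let $\alpha$ denote the limiting frequency of errors of nonvanishing size. For a general signal, $V\le1$ gives $C\alpha\le h(y)$. If the signal follows a map, an accurate action determines the near future, so $V$ is itself asymptotically at most $\alpha$. The inequality becomes $C\alpha\le h(y)\alpha$, which forces $\alpha=0$ below capacity.

**Theorem 3.4.** *Staggered OGD has the following guarantees under (2.1).*

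*(a) For every signal and every $r>0$, almost surely $\limsup_kA_k(r)\le h(y)/C$.*

*(b) If $y$ follows some continuous map and $h(y)<C$, then $\mathsf{Loss}_T=o(T)$ almost surely.*

*In particular, it tracks every orbit of every continuous $F$ with $h_{\rm top}(F)<C$. It also tracks $\mu$-almost every orbit whenever $\mu$ is ergodic and $h_\mu(F)<C$.*

*Remark 3.2 (Role of the map).* Small entropy alone is not enough for (b). An i.i.d. Bernoulli$(\varepsilon)$ signal with $\varepsilon\le1/2$ has $h(y)\le h_2(\varepsilon)$ almost surely, yet every learner has expected loss at least $\varepsilon$ per round.

The guarantee is stable under persistent disturbances, and it can be made quantitative.

**Theorem 3.5.** *Let $F:K\to K$ be continuous, and run staggered OGD.*

*(a) Suppose that $h_{\rm top}(F)<C$. For every $\varepsilon>0$ there is $\delta>0$ such that $\operatorname{dev}_F(y)\le\delta$ implies $\limsup_T\mathsf{Loss}_T/T\le\varepsilon$ almost surely.*

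*(b) Suppose that $F$ is $L$-Lipschitz, with $L\ge1$ and $d\log L<C$. There is $c=c(d,L,p)>0$ such that, on every orbit, $\mathsf{Loss}_T=O(T/(\log T)^c)$ almost surely.*

### 3.4 Matching Lower Bound

The converse is the usual information inequality behind data-rate theorems. We prove it for our loss criterion.

**Theorem 3.6.** *Let $d=1$, and let $g_t$ be $\operatorname{sgn}(y_t-w_t)$, with $\operatorname{sgn}0=1$, flipped independently with probability $p$. Let $\mu$ be $F$-invariant with $h_\mu(F)>C$, and let $y$ be the orbit of $y_1\sim\mu$. There are $c,\Delta>0$ such that every learner, even a randomized one that knows $F$, $\mu$ and $p$, satisfies*
$$\sum_{t=1}^T\mathbb P(|y_t-w_t|>\Delta)\ge cT\qquad\text{for all }T.$$
*Consequently, if $h_{\rm top}(F)>C$, no learner tracks all orbits of $F$.*

A continuous piecewise linear interval map with slopes $\pm a$, where $a>1$, has entropy $\log a$ (Misiurewicz and Szlenk, 1980). Such a map embeds in any dimension by adding constant coordinates, whose feedback the learner can simulate. Hence the threshold $C$ in Theorem 3.4 is optimal for every $d$ and $p$.

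*Example 3.1.* With exact signs, staggered OGD tracks every orbit of the logistic map $x\mapsto ax(1-x)$ on $[0,1]$ for every $0\le a<4$, since these maps have entropy below one bit. With $5\%$ of the signs flipped, $C\approx0.714$. The same algorithm then tracks all orbits of the tent map of slope $1.6$, while no algorithm does so for slope $1.7$.

## 4 CONCLUDING REMARKS

Contexts made from a learner's own error signs can carry all the information that the feedback channel allows. For scalar maps, apart from the boundary case $h_{\rm top}(F)=C$, one table of gradient descent iterates tracks every system that any learner can track. The main technical steps are the calibration property in Proposition 3.2 and the self-bounding use of (3.2).

The result identifies a threshold and does not give a practical rate, since the convergence in Theorem 3.5(b) is very slow. For $d>1$ the threshold is optimal over all maps, but individual maps of larger entropy may be trackable. Our proof needs staggered rates. We do not know whether a common learning rate, or the shared wealth of CTW OLO, also attains capacity.

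## A RELATED WORK

Tree side information for OLO and the per-state construction are taken from Ryu et al. (2022), who build on Orabona and Pál (2016) and Willems et al. (1995). Other guarantees for moving targets require a short path (Zinkevich, 2003), a supplied dynamical model (Hall and Willett, 2013; Zhang et al., 2018), or sparsity in a supplied dictionary (Zhang et al., 2023). They give much faster rates where they apply. Our quantity $\operatorname{dev}_F$ is the normalized path length of Hall and Willett, with $F$ now hidden from the learner.

The closest results are data-rate theorems for nonlinear state estimation. Savkin (2006), Matveev and Pogromsky (2016), and Kawan and Yüksel (2018) relate the required rate to topological and metric entropy, and Kawan and Yüksel (2016) also treat noisy channels. Theorem 3.6 is a converse of their kind. What is new here, to our knowledge, is achievability with a comparator and without knowledge of the system or the noise level.

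Querying the posterior median is the feedback scheme of Horstein (1963), generalized to posterior matching by Shayevitz and Feder (2011). It has been adapted to unknown channels (Shayevitz and Feder, 2009) and to streaming sources (Lalitha et al., 2020). Staggered OGD may be viewed as learning such a scheme without a prior or a posterior. Adapting a one-bit coder to its own past outputs goes back at least to Jayant (1970).

Gibbs and Candès (2021) observed that bounded OGD iterates force balanced error signs. Angelopoulos et al. (2025) and Ramalingam et al. (2025) extend this to groups of rounds that do not depend on the current prediction. Conditioning on the prediction is achieved by dedicated calibration methods (Vovk et al., 2005; Bastani et al., 2022). Proposition 3.2 obtains it from gradient descent through a separation of time scales, a device from stochastic approximation (Borkar, 1997). The gambler in Proposition 3.3 is that of Kelly (1956). Proposition 3.1 is a quantitative use of the disjointness of Bernoulli and zero-entropy processes (Furstenberg, 1967).

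## B DEFERRED TECHNICAL MATERIALS

### B.1 Proof for Section 2

Call $t$ *$(n,r)$-regular* if $\|y_{t+j}-F^j(y_t)\|\le r/3$ for $1\le j\le n$. By uniform continuity, there is $\zeta=\zeta(F,n,r)>0$ such that $t$ is regular whenever $\|y_{\tau+1}-F(y_\tau)\|\le\zeta$ for $t\le\tau<t+n$. By Markov's inequality,
$$\text{the irregular rounds have upper density at most }\ n\operatorname{dev}_F(y)/\zeta.\tag{B.1}$$

*Proof of Lemma 2.1.* Let $x$ range over an $(n,r/3)$-spanning set. Since $F(y_t)\in K$, the codewords $(x,F(x),\ldots,F^{n-1}(x))$ $r$-cover every regular round. With (B.1), this gives $h(y)\le h_{\rm top}(F)$.

For the second claim, fix $\varepsilon>0$ and a finite Borel partition $\mathcal P$ of $K$ with cells of diameter less than $r/2$. By the Shannon–McMillan–Breiman theorem, for large $n$ at most $2^{n(h_\mu(F)+\varepsilon)}$ cells of $\bigvee_{j=1}^nF^{-j}\mathcal P$ carry measure at least $1-r$. Pick a point $x$ in each of these cells and use the codewords $(F(x),\ldots,F^n(x))$.

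The points $x'$ for which $(F(x'),\ldots,F^n(x'))$ is at distance less than $r/2$ from a codeword form a relatively open set of measure at least $1-r$. By weak convergence, the rounds with $y_t$ outside this set have upper density at most $r$. Every other regular round is $r$-covered. Letting $\varepsilon\downarrow0$ and $r\downarrow0$ finishes the proof. ∎

### B.2 Proofs for Section 3

The following lemma is used twice.

**Lemma B.1.** *Let $x_{t+1}=\sigma(x_t,c_t)$ be a finite-state machine with inputs $c_t\in\{\pm1\}$, whose state after $D$ inputs depends on those inputs alone. Suppose that over $N$ consecutive rounds,*
$$\sum_x\Big|\sum_{t:x_t=x}c_t\Big|\le B.$$
*Then the frequency of any set of states differs by at most $D(B+1)/N$ from its probability after $D$ fair coin inputs.*

*Proof.* For $\varphi$ with values in $[0,1]$, put
$$P\varphi(x)=\tfrac12\big(\varphi(\sigma(x,1))+\varphi(\sigma(x,-1))\big).$$
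Then $\varphi(x_{t+1})=P\varphi(x_t)+c_t\varphi'(x_t)$ for some function $\varphi'$ with $|\varphi'|\le1/2$. Summing over $t$ shows that the time averages of $\varphi(x_t)$ and $P\varphi(x_t)$ differ by at most $(B+1)/N$. Apply this $D$ times, starting from the indicator of the set. The function $P^D\varphi$ is constant and equals the stated probability. ∎

#### B.2.1 Proof of Proposition 3.1

Let $\mathsf W_T=\mathsf W_0+\sum_{t\le T}g_tw_t$ be the wealth. For $s\in\{\pm1\}^D$, let $T_s$ and $G_s$ be the number and the sum of the signs with context $s$.

Ryu et al. (2022, Corollary 3.3) show that $\mathsf W_T/\mathsf W_0$ is at least the CTW potential. This potential is a mixture over trees, with fixed positive weights, of products of Krichevsky–Trofimov potentials $\psi_{T_s}(G_s)$ over the leaves. For binary outcomes and $t\ge1$, we have $\psi_t(x)\ge e^{x^2/(2t)}/(2\sqrt t)$ by Willems et al. (1995, Lemma 1) and Pinsker's inequality. Keeping only the full tree gives, for a constant $c_D>0$,
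$$\mathsf W_T\ge c_D\mathsf W_0\prod_{s:T_s\ge1}\frac{e^{G_s^2/(2T_s)}}{2\sqrt{T_s}}.$$
On the other hand, $|y_t-w_t|=g_t(y_t-w_t)$, so
$$\mathsf{Loss}_T+\mathsf W_T=\mathsf W_0+\sum_{t\le T}g_ty_t\le\mathsf W_0+T.\tag{B.2}$$
Hence $G_s=O(\sqrt{T\log T})$ for every $s$. By Lemma B.1, the empirical law of the blocks $g_{t+1}^{t+D}$ tends to the uniform law.

Take a codebook attaining $\mathcal N(D,r)$, clip its entries to $[-1,1]$, and add the zero word. Call the result $\mathcal Z$. The inner product $\langle g_{t+1}^{t+D},y_{t+1}^{t+D}\rangle$ exceeds $\max_{z\in\mathcal Z}\langle g_{t+1}^{t+D},z\rangle$ by at most $rD$ on covered rounds and by at most $D$ on the others. Let $\xi$ be uniform on $\{\pm1\}^D$. Averaging over $t$, and using (B.2) and the sub-Gaussian maximal inequality, we obtain
$$\limsup_T\frac{\mathsf{Loss}_T}T\le2r+\frac1D\,\mathbb E\max_{z\in\mathcal Z}\langle\xi,z\rangle\le2r+\sqrt{\frac{2\ln(\mathcal N(D,r)+1)}D}.$$
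Let $D\to\infty$ and then $r\downarrow0$. ∎

#### B.2.2 Proof of Proposition 3.2

All rates lie in $[\eta_*,N^{-1/2}]$, where $\eta_*=N^{-1/2}\lambda^{-dD}$. Our parameter choices give
$$2^{dD}=2^{O(k^{1/4})},\qquad\frac1{N\eta_*}=2^{-k/2+O(k^{3/4})}.\tag{B.3}$$

*Bounded entries.* Choose $\gamma>1$ with $p\gamma+(1-p)/\gamma\le1$. Fix a round $t_0$ of the epoch and a coordinate $i$. Let $S_t$ be the sum of $g_{\tau,i}$ over the rounds $t_0\le\tau\le t$ with $s_\tau=s_{t_0}$ and $w_{\tau,i}>1$. By (2.1), $\gamma^{S_t}$ is a nonnegative supermartingale. By Ville's inequality, $S_t$ reaches $\sqrt N-1$ with probability at most $\gamma^{1-\sqrt N}$.

Suppose that an entry $\theta_i(s)$ exceeds 2. When it last crossed above 1, its value was at most $1+N^{-1/2}$. Taking $t_0$ to be the next visit to $s$, we find that $S_t$ reaches $\sqrt N-1$. A union bound over $t_0$, $i$ and the two directions gives
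$$\mathbb P(\mathcal E_k^c)\le2dN\gamma^{1-\sqrt N}\le\frac1{2N}$$
for large $k$. We assume $\mathcal E_k$ from now on.

*Part (a).* Let $x_t$ be the string of first coordinates of $s_t$. Either $x_t$ contains a marker or it has length $D$. In both cases $x_{t+1}$ is a suffix of $x_tg_{t,1}$ determined by that string. The sum of $g_{t,1}$ over the visits to $s$ equals the final value of $\theta_1(s)/\eta(s,1)$. Lemma B.1 therefore applies with $B=2\cdot2^{dD}/\eta_*$.

Under fair inputs, each length $m,\ldots,m+j-1$ has probability at most $2^{-m}$. Length $D$ requires that the last $D-1$ inputs contain no marker. The fraction of rounds that are not $j$-nested is thus at most
$$j2^{-m}+(1-2^{-m})^{\lfloor(D-1)/m\rfloor}+\frac{D(B+1)}N+\frac jN.$$
By $D=4^m$ and (B.3), the last three terms are $o(2^{-m})$, uniformly in $j\le2^m$.

*Part (b).* By scaling, assume $\Lambda=1$. Fix a context $s$ with $m+j\le|s|<D$, and put $\eta=\eta(s,i)$. At the start of round $t$, let $u_t$ be the value of $\theta_i(s)$. Let $v_t$ collect the values of $\theta_{i'}(s)$ for $i'<i$, together with all entries of the $j$ contexts obtained by deleting the last $1,\ldots,j$ symbols of $s$. By (3.1), in every round,
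$$u_{t+1}-u_t=\eta\,g_{t,i}\mathbf 1\{s_t=s\},\qquad\|v_{t+1}-v_t\|\le\eta/\lambda.$$

Consider a $j$-nested round with $s_t=s$. The signs $g_{t-j}^{t-1}$ are determined by $s$, and $w_{t,1},\ldots,w_{t,i}$ are entries of $(u_t,v_t)$. Each of the actions $w_{t-j},\ldots,w_{t-1}$ differs from the corresponding entries of $v_t$ by one update. So the value of $\varphi$ is within $N^{-1/2}$ of $\phi(u_t,v_t)$, where $\phi$ is a function that depends only on $s$, is bounded by 1, and is 1-Lipschitz.

Define $\Phi(u,v)=\int_0^u\phi(x,v)\,dx$. For $|u|\le2$, this function is bounded by 2 and is 2-Lipschitz in $v$. Changing first $u$ and then $v$ shows that, in every round,
$$\Big|\Phi(u_{t+1},v_{t+1})-\Phi(u_t,v_t)-\eta\,g_{t,i}\mathbf 1\{s_t=s\}\,\phi(u_t,v_t)\Big|\le\frac{\eta^2}2+\frac{2\eta}\lambda.$$
Sum over the epoch without its first $j$ rounds, and divide by $N\eta$. This yields
$$\bigg|\frac1N\sum_{t\ j\text{-nested},\ s_t=s}g_{t,i}\,\phi(u_t,v_t)\bigg|\le\frac4{N\eta}+\frac\eta2+\frac2\lambda.$$
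Summing over $s$ and restoring $\varphi$, the quantity in (b) is at most
$$2^{dD}\Big(\frac4{N\eta_*}+\frac2{\sqrt N}+\frac2\lambda\Big).$$
By (B.3), this is at most $2^{-\sqrt k/2}$ for large $k$. ∎

#### B.2.3 Proof of Proposition 3.3

We write $\operatorname{avg}_t$ for the average over the epoch and put $\rho=1-2p$.

*The gamblers.* Let $\chi$ be the odd function that equals 0 on $[0,r]$, equals 1 on $[2r,\infty)$, and is linear in between. For $x\in\mathbb R^d$, define $b(x)\in\mathbb R^d$ by
$$b_i(x)=\chi(x_i)\prod_{i'<i}\big(1-|\chi(x_{i'})|\big).$$
This function has three properties.

1. The entry $b_i(x)$ depends only on $x_1,\ldots,x_i$.
2. If $b_i(x)\neq0$, then $|x_i|>r$ and $b_i(x)$ has the sign of $x_i$.
3. We have $\|b(x)\|_1=1-\prod_i(1-|\chi(x_i)|)\le1$, with equality if $\|x\|\ge2r$.

Regard each codeword as a constant map $\mathbb R^d\to(\mathbb R^d)^n$. For $z\in\mathcal Z\cup\{f\}$, a starting round $t$ in the epoch, and $1\le j\le n$, set
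$$b^z_{t,j}=b\big(z(w_t)_j-w_{t+j}\big)$$
if $t+j$ is a $j$-nested round of the epoch, and $b^z_{t,j}=0$ otherwise. The gambler's wealth after $j$ rounds is
$$M^z_{t,j}=\prod_{\ell=1}^j\big(1+\rho\langle b^z_{t,\ell},g_{t+\ell}\rangle\big)\ge0.$$
We add an idle gambler $\varnothing$, who never bets and has wealth 1.

*No fixed gambler gains.* Expand
$$M^z_{t,n}=1+\rho\sum_{j=1}^n\sum_{i=1}^dg_{t+j,i}\,M^z_{t,j-1}\,(b^z_{t,j})_i.$$
If $t+j$ is $j$-nested, then $t+\ell$ is $\ell$-nested for all $1\le\ell<j$. By property 1, on such rounds $M^z_{t,j-1}(b^z_{t,j})_i$ is a fixed function of the arguments allowed in Proposition 3.2(b).

This function is a product of at most $n$ factors, each bounded by 2 and $d^2(\Lambda+1)/r$-Lipschitz. Hence on $\mathcal E_k$, for every $z$,
$$\operatorname{avg}_tM^z_{t,n}\le1+n^22^nd^3\,\frac{\Lambda+1}r\,2^{-\sqrt k/2}\le2.\tag{B.4}$$
The last step holds for large $k$, since $n=O(k^{1/8})$ and both $\Lambda$ and $1/r$ are at most $2^{k^{1/3}}$.

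*The cost of choosing a gambler.* Define $Z_t$ as follows. If $\|f(w_t)-y_{t+1}^{t+n}\|\le r$, let $Z_t=f$. Otherwise let $Z_t$ be the first codeword that $r$-covers $t$, or $\varnothing$ if there is none.

Give weight $q=1/4$ to each of $f$ and $\varnothing$, and weight $q=1/(2|\mathcal Z|)$ to each codeword. Since wealths are nonnegative, (B.4) implies
$$\operatorname{avg}_t\,q(Z_t)M^{Z_t}_{t,n}\le\sum_zq(z)\operatorname{avg}_tM^z_{t,n}\le2.$$
A codeword is chosen in at most a fraction $V$ of the rounds. By Jensen's inequality,
$$\operatorname{avg}_t\log M^{Z_t}_{t,n}\le1+\operatorname{avg}_t\log\frac1{q(Z_t)}\le3+V\log|\mathcal Z|.\tag{B.5}$$

*The chosen gambler gains on every large error.* Write $\beta_{t,j}=b^{Z_t}_{t,j}$. Since the signal is fixed, this vector is determined by $g_1^{t+j-1}$.

If $Z_t\ne\varnothing$, its forecast is within $r$ of $y_{t+j}$. By property 2, every nonzero entry of $\beta_{t,j}$ therefore has the sign of the corresponding entry of $y_{t+j}-w_{t+j}$, and the latter is nonzero. By property 3 and concavity of the logarithm,
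$$\log\big(1+\rho\langle\beta_{t,j},g_{t+j}\rangle\big)\ge\sum_i|\beta_{t,j,i}|\log\big(1+\rho\operatorname{sgn}(\beta_{t,j,i})\,g_{t+j,i}\big)=:C\|\beta_{t,j}\|_1+X_{t,j}.$$

We have $(1-p)\log(1+\rho)+p\log(1-\rho)=C$, so (2.1) gives $\mathbb E[X_{t,j}\mid g_1^{t+j-1}]\ge0$. Moreover, $|X_{t,j}|$ is bounded by a constant depending only on $p$. (For $p=0$ it vanishes almost surely.) Apply Azuma's inequality for each $j$ and take a union bound. For large $k$, with probability at least $1-1/(2N)$,
$$\operatorname{avg}_tX_{t,j}\ge-2^{-m}\qquad\text{for all }j\le n.$$

Finally, property 3 gives $\|\beta_{t,j}\|_1=1$ whenever $Z_t\ne\varnothing$, the round $t+j$ is $j$-nested, and $\|y_{t+j}-w_{t+j}\|>3r$. By Proposition 3.2(a),
$$\operatorname{avg}_t\|\beta_{t,j}\|_1\ge A_k(3r)-U-(j+1)2^{-m}.$$
Summing over $j$ and using $C\le1$, we get
$$\operatorname{avg}_t\log M^{Z_t}_{t,n}\ge n\big(CA_k(3r)-U-(n+2)2^{-m}\big).$$
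Together with (B.5), this proves (3.2). ∎

#### B.2.4 Proof of Theorem 3.4

Put $\alpha(r)=\limsup_kA_k(r)$ and $\alpha=\lim_{r\downarrow0}\alpha(r)$. By the Borel–Cantelli lemma, $\mathcal E_k$ holds almost surely for all large $k$. The same is true of (3.2) for each of countably many fixed choices of $(n,r,\mathcal Z,f)$. The epochs that meet $[1,T]$ contain at most $2T$ rounds, so
$$\limsup_T\frac{\mathsf{Loss}_T}T\le2d\big(r+3\alpha(r)\big)\qquad\text{for all }r>0.\tag{B.6}$$

Fix $n$ and a rational $r\in(0,1]$, and take a codebook attaining $\mathcal N(n,r)$. A set of upper density at most $r$ occupies at most a fraction $2r+o(1)$ of epoch $k$. Hence $\limsup_kU\le2r$.

*Part (a).* Take $f=0$ and use $V\le1$. In (3.2), let $k\to\infty$, then $n\to\infty$, and then $r\downarrow0$. This gives $C\alpha\le h(y)$.

*Part (b).* A continuous function on $K$ is a uniform limit of Lipschitz functions defined on $\mathbb R^d$. We can therefore choose $f$, with some Lipschitz constant $\Lambda\ge1$, such that
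$$\|f(x)-(F(x),\ldots,F^n(x))\|\le r/3\qquad\text{for all }x\in K.$$
If $t$ is $(n,r)$-regular and $\|w_t-y_t\|\le r/(3\Lambda)$, then $\|f(w_t)-y_{t+1}^{t+n}\|\le r$. Thus
$$V\le A_k\big(r/(3\Lambda)\big)+\text{the fraction of irregular rounds in the epoch}.\tag{B.7}$$
By (B.1), $\limsup_kV\le\alpha$. Now (3.2) gives
$$C\alpha(3r)\le\frac{\alpha\log\mathcal N(n,r)+3}n+2r.$$
Letting $n\to\infty$ and then $r\downarrow0$ yields $C\alpha\le h(y)\alpha$. Since $h(y)<C$, we have $\alpha=0$, and (B.6) proves (b).

The final statements of the theorem follow from Lemma 2.1 and Birkhoff's ergodic theorem. ∎

#### B.2.5 Proof of Theorem 3.5

*Part (a).* Fix $\gamma\in(h_{\rm top}(F)/C,1)$, a number $\varepsilon'\in(0,1)$, and $J$ with $\gamma^J\le\varepsilon'$. Set $r_0=\varepsilon'$.

Given $r_\ell$, choose $n_\ell\ge3/(C\varepsilon')$ so large that some $(n_\ell,r_\ell/3)$-spanning set has at most $2^{\gamma Cn_\ell}$ elements. As in Lemma 2.1, it gives a codebook that $r_\ell$-covers all $(n_\ell,r_\ell)$-regular rounds. Choose $f_\ell$ and $\Lambda_\ell$ as for (B.7), and set $r_{\ell+1}=r_\ell/(9\Lambda_\ell)$.

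By (B.1), we can choose $\delta$ so small that the $(n_\ell,r_\ell)$-irregular rounds have upper density at most $C\varepsilon'/2$ for every $\ell<J$. Then (3.2) and (B.7) give, almost surely,
$$\alpha(3r_\ell)\le\gamma\,\alpha(3r_{\ell+1})+3\varepsilon'\qquad(0\le\ell<J).$$
Hence $\alpha(3\varepsilon')\le\varepsilon'+3\varepsilon'/(1-\gamma)$. The claim follows from (B.6) when $\varepsilon'$ is small enough.

*Part (b).* The hypothesis implies $L<2$. Choose a positive integer $\kappa$ such that
$$\gamma:=\frac{d(\log L+5/\kappa)}C<1.$$
For a positive integer $x$ with $\kappa x\le2^{m/2}$, set $n=\kappa x$ and $r=2^{-x}/3$.

Divide $[-1,1]^d$ into at most $(3L^n/r)^d$ cubes of side at most $rL^{-n}$. In each cube that meets $K$, pick a point $u\in K$ and take the codeword $(F(u),\ldots,F^n(u))$. Then $U=0$, and
$$\log|\mathcal Z|\le d(n\log L+x+\log9)\le\gamma Cn.$$
Extend $(F,\ldots,F^n)$ coordinatewise to an $L^n$-Lipschitz map $f$ on $\mathbb R^d$. Then $V\le A_k(rL^{-n})\le A_k(2^{-(\kappa+3)x})$.

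For large $k$, Proposition 3.3 applies to all such $x$. Since $n^2\le2^m$, it gives
$$A_k(2^{-x})\le\gamma\,A_k(2^{-(\kappa+3)x})+\frac6{C\kappa x}.$$
Start at $x_0=\lceil2^{m/4}\rceil$ and iterate while $\kappa x\le2^{m/2}$. There are $J=\Theta(m)$ steps, and the failure probabilities $J/N$ are summable over $k$. Almost surely, for all large $k$,
$$A_k(2^{-x_0})\le\gamma^J+\frac6{C\kappa x_0(1-\gamma)}=O(k^{-c})$$
for some $c=c(d,L,p)>0$. The loss in epoch $k$ is at most $dN\big(2^{-x_0}+3A_k(2^{-x_0})\big)=O(Nk^{-c})$. Summing over the epochs proves (b). ∎

#### B.2.6 Proof of Theorem 3.6

Choose a finite partition $\mathcal P$ of $K$ with $h_\mu(F,\mathcal P)>C$, and choose $q_0\in(0,1/2)$ with
$$h_2(q_0)+q_0\log|\mathcal P|<h_\mu(F,\mathcal P)-C.$$
By inner regularity, the cells of $\mathcal P$ contain compact subsets of total measure at least $1-q_0/2$. For some $\Delta>0$, these subsets are more than $2\Delta$ apart.

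By conditioning on its random seed, we may assume that the learner is deterministic. Let $a_t$ be the cell containing $y_t$, and guess it to be the cell whose compact subset is nearest to $w_t$. The error probability $q_t$ of this guess satisfies
$$q_t\le q_0/2+\mathbb P(|y_t-w_t|>\Delta).$$

Since $H(g_t\mid g_1^{t-1},y_1)=h_2(p)$, we have $I(y_1;g_1^T)\le TC$. Let $\bar q$ be the mean of $q_1,\ldots,q_T$. Stationarity, Fano's inequality and concavity give
$$T\,h_\mu(F,\mathcal P)\le H(a_1^T)\le I(y_1;g_1^T)+\sum_{t=1}^TH(a_t\mid g_1^T)\le T\big(C+h_2(\bar q)+\bar q\log|\mathcal P|\big).$$
Hence $\bar q>q_0$, which proves the first claim with $c=q_0/2$.

If $h_{\rm top}(F)>C$, the variational principle provides such a measure $\mu$. For a learner that tracked every orbit, bounded convergence would give $T^{-1}\sum_{t\le T}\mathbb P(|y_t-w_t|>\Delta)\to0$. This contradicts the first claim. ∎
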